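# Mutual Support with an Arbitrary Sensing Footprint: When One Oval Decides the Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow sensor must keep a faster target in view until a still faster attacker captures it. Because the target outruns the sensor, it can also strike the sensor or enter a blind spot, and it might use one threat to prepare another. We study this game for agents with simple motion in $\mathbb R^n$, $n\ge2$. The target maneuvers freely, the team observes its position and velocity, and the sensing footprint is any closed set that translates with the sensor. There are three results. First, with point capture, the team wins if and only if the footprint initially contains one explicit Cartesian oval. A single team strategy serves all footprints, and the critical target speed has an exact formula. Second, with a positive capture radius, a criterion of the same form holds exactly when the attacker's speed is at least the sum of the other two speeds. Below that speed, every initial state admits two threats that the team can defeat separately but not together. Third, for an armed target in the plane, point capture, and an attacker at least $\sqrt2$ times as fast as the target, we find a best station for the sensor and the greatest distance from which the attacker can support it.

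## I. Introduction

Suppose that a slow surveillance aircraft is tracking a faster hostile vehicle, while an interceptor with no seeker flies out on the aircraft's data. Suppose also that the hostile vehicle is armed. It can end the engagement by running out of range, or by closing in and shooting the aircraft down. The interceptor now needs the aircraft for guidance, and the aircraft needs the interceptor for protection. Can the target feint at the sensor, push it away, and then leave on the other side? More generally, if the team can defeat each of several threats, can it defeat all of them at once?

For one attacker with point capture, the answer to the second question is always yes. Write $v^S<v^T<v^A$ for the speeds of the sensor, target and attacker, and $T_0,A_0$ for the initial positions of the last two. The team wins exactly when the sensor's initial footprint contains every point $X$ with
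$$v^A\|X-T_0\|+v^S\|T_0-A_0\|\le v^T\|X-A_0\|. \tag{1}$$

### A. Related Work

Surve, Bopardikar, Von Moll, Weintraub and Casbeer [1] introduced the sensor-attacker-target game for a planar sensing disc and a *passive* target, meaning one with a constant heading. They showed that capture is guaranteed exactly when the Apollonius circle lies in a sensable region, and they bounded the critical target speed. An exact speed condition and the three-dimensional case were left open. A follow-up letter [2] treats the disc when the target changes heading at fixed intervals. Surveillance without an attacker was studied in [3] for a fixed-course target and in [4] for a maneuvering target and two sensing discs. A two-player game of retention in a ring appears in [5].

For a stationary sensor, our game is a lifeline game [6], [7], and (1) is the Apollonius disc. Dorothy et al. [8] showed that this one disc settles many pursuit games. We ask whether any set plays the same role when the boundary is carried by a third player.

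The closest geometry comes from target-attacker-defender games. Garcia, Casbeer and Pachter [9, Proposition 2] derived a critical speed for a slow vehicle protected by a fast defender, using the tangency of two Apollonius circles. After renaming the agents, their formula is equality in (1). The oval, as the barrier for *one* protected point, is therefore theirs. An arbitrary footprint presents infinitely many such points, which surround the target and must all move with the same velocity. Our main finding is that one motion protects them all.

Our attacker uses parallel pursuit [7], written with the resolving functions of Pshenichnyi and Chikrii [10], [11]. The convex averaging behind our sensor strategy comes from the same method. Our target aims at a point of tangency, in the manner of Isaacs [6].

### B. Contributions

1. **One region for every footprint:** Suppose that the capture radius is zero or that $v^A\ge v^T+v^S$. We construct a convex *drift region* and prove that the team wins if and only if the footprint contains it (Theorem 1). The footprint need not be convex or connected. For point capture, this gives the exact critical target speed (Corollary 2).
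2. **An exact condition for double threats:** With one attacker, two separately defensible threats can combine into an indefensible one if and only if the capture radius is positive and $v^A<v^T+v^S$. They can also combine against two point-capture attackers whose Apollonius balls are not nested (Theorem 2).
3. **The cost of an armed target:** In the plane, with point capture and $v^A\ge\sqrt2\,v^T$, a best station for the sensor is abeam of the attacker's line of sight. We find the greatest attacker distance at which the team can still win (Theorem 3). When the attacker is much faster than the target, a weapon of arbitrarily short range nearly halves this distance.

**Organization of this paper:** Section II defines the game, and Section III constructs strategies for the three agents. Section IV proves the main results, Section V evaluates them on examples, and Section VI lists what remains open.

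## II. Problem Formulation

A sensor $S$, an attacker $A$ and a target $T$ move in $\mathbb R^n$, $n\ge2$.

**Notation:** Subscripts denote time, and $B(m,r)$ is the closed ball with center $m$ and radius $r$. We put $\nu=v^S/v^T$, $\mu=v^T/v^A$ and $\alpha=1/\mu$. Except where physical speeds are displayed, time is scaled so that $v^T=1$.

The kinematics are
$$\dot T=u,\quad \dot S=w,\quad \dot A=a,\qquad \|u\|\le1,\quad \|w\|\le\nu,\quad \|a\|\le\alpha, \tag{2}$$
with measurable controls. Let $y_t=T_t-A_t$, $z_t=T_t-S_t$ and $d=\|y_0\|$. The attacker has a capture radius $\ell$ with $0\le\ell<d$.

A *footprint* is a closed set $\Omega\subset\mathbb R^n$ of permitted values of $z$. The sensing disc of [1] is $B(0,R)$. A target with a weapon of range $\rho$ gives the annulus $\{\rho\le\|z\|\le R\}$. There are two outcomes:

- **Escape:** for some $t_f$, we have $z_{t_f}\notin\Omega$, and $\|y_t\|>\ell$ on $[0,t_f]$.
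- **Capture:** for some $t_f$, we have $\|y_{t_f}\|\le\ell$, and $z_t\in\Omega$ on $[0,t_f]$.

Unlike [1], we count a target on the edge of the footprint as sensed.

**Assumption 1 (Information Pattern).** The team knows the initial state and uses nonanticipative strategies: its controls on $[0,t]$ depend only on $u$ restricted to $[0,t]$. In particular, it may react to the target's current velocity.

**Assumption 2 (Agent Speeds).** $0<v^S<v^T<v^A$.

Our target strategies measure positions at sampling instants and hold a constant heading in between. Against any team strategy they define a unique play, by induction over the sampling intervals.

**Definition 1 (Double Threat).** Fix the initial state. A footprint is *winning* if some team strategy achieves capture against every target control. A *double threat* is a pair of winning footprints whose intersection is not winning.

The following condition will separate the two regimes of the game:
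$$\ell=0\qquad\text{or}\qquad v^A\ge v^T+v^S. \tag{3}$$

## III. Agent Strategies and Their Properties

### A. The Drift Region

Place the origin at the target. For $\|y\|>\ell$ and $\beta>1$, the target's dominance region against an attacker at $-y$ with speed $\beta$ is
$$\mathcal A(y,\beta)=\{x:\ \beta\|x\|+\ell\le\|x+y\|\}. \tag{4}$$
Squaring gives $(\beta^2-1)\|x\|^2+2\beta\ell\|x\|-2x\cdot y\le\|y\|^2-\ell^2$. Hence this set is compact and convex, it contains $0$ in its interior, and its boundary is where equality holds. We write $\mathcal A=\mathcal A(y_0,\alpha)$.

A point of the sensor's frame moves at speed at most $\nu$. When it is at $c$, its Apollonius ball against the target is
$$\mathcal P(c)=\{x:\ \|x-c\|\le\nu\|x\|\}=B(m,\nu\|m\|),\qquad m=\frac{c}{1-\nu^2}. \tag{5}$$

**Definition 2 (Drift Region).** $\mathcal D=\{c:\ \mathcal P(c)\subset\mathcal A\}$.

**Lemma 1 (Shape of the Drift Region).** *The set $\mathcal D$ is compact and convex, with $0$ in its interior. If $\ell=0$, then*
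$$\mathcal D=\{c:\ \|c-F\|+\nu\|c\|\le\Lambda\}=\{c:\ \alpha\|c\|+\nu d\le\|c+y_0\|\}, \tag{6}$$
*where $F=ky_0$, $\Lambda=k\alpha d$ and $k=(1-\nu^2)/(\alpha^2-1)$.*

*Proof.* The ball $B(m,\nu\|m\|)$ lies in $\mathcal A$ if and only if $p\cdot m+\nu\|m\|\le\max_{x\in\mathcal A}p\cdot x$ for every unit vector $p$. These conditions are closed and convex in $m$. They hold for small $m$, and they imply $m\in\mathcal A$. This proves the first claim.

If $\ell=0$, then $\mathcal A$ is the ball with center $y_0/(\alpha^2-1)$ and radius $\alpha d/(\alpha^2-1)$. The criterion for one ball to contain another gives the first form in (6). Expansion shows that
$$(\Lambda-\nu\|c\|)^2-\|c-F\|^2=k\left[\|c+y_0\|^2-(\alpha\|c\|+\nu d)^2\right],$$
so the first form implies the second. The second implies $\|c\|\le(1-\nu)d/(\alpha-1)$, hence $\nu\|c\|\le\Lambda$, and so it implies the first. ∎

**Lemma 2 (Inscribed Balls).** *Let $\|y\|>\ell$, $\beta>1$ and $x\in\partial\mathcal A(y,\beta)$.*

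1. *Some ball of positive radius, centered on the line $\mathbb Ry$, lies in $\mathcal A(y,\beta)$ and contains $x$.*
2. *If $\ell=0$ or $\beta\ge1+\nu$, then exactly one $c$ satisfies $x\in\mathcal P(c)\subset\mathcal A(y,\beta)$. This ball meets $\partial\mathcal A(y,\beta)$ only at $x$.*

*Proof.* Put $b=\|x+y\|=\beta\|x\|+\ell$, $e=x/\|x\|$, $q=(x+y)/b$ and $\kappa=\beta b/\|x\|>1$. The Cauchy–Schwarz inequality gives
$$(\beta\|\xi\|+\ell)^2\le\kappa\|\xi\|^2+b\ell$$
for every $\xi$, with equality at $\xi=x$. Hence the set $\{\xi:\kappa\|\xi\|^2+b\ell\le\|\xi+y\|^2\}$ is a ball $B(m,r)\subset\mathcal A(y,\beta)$ with $x$ on its boundary. With $s=\|x\|/b$, its center and radius are
$$m=\frac{y}{\kappa-1}=\frac{b\,(q-se)}{\kappa-1},\qquad r=\|x-m\|=\frac{bN}{\kappa-1},$$
where $N=\|\beta e-q\|=\|\beta q-e\|\ge\beta-1$. This proves part 1.

For part 2, we first show that $r>\nu\|m\|$. If $\ell=0$, then $s=1/\beta$ and $r/\|m\|=\beta$. If $\ell>0$, then $0<s<1/\beta$. Strict convexity of $s\mapsto\|q-se\|^2$ then gives $\|q-se\|<\max\{1,N/\beta\}$, so
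$$r/\|m\|>\min\{N,\beta\}\ge\beta-1\ge\nu.$$

Let $j=(m-x)/r$. Every ball in $\mathcal A(y,\beta)$ that contains $x$ is tangent to a fixed supporting hyperplane at $x$. It therefore equals $B(x+\varrho j,\varrho)$ for some $\varrho\ge0$. By (5), this ball has the form $\mathcal P(c)$ exactly when
$$\varrho-\nu\|x+\varrho j\|=0.$$
The left side is strictly increasing, negative at $0$ and positive at $r$. It has a single zero, which lies in $(0,r)$. Apart from $x$, the corresponding ball lies in the interior of $B(m,r)$. ∎

**Corollary 1 (Distance to the Drift Region).** *Under (3), the set $K=\mathcal D$ satisfies*
$$\operatorname{dist}(x,K)\le\nu\|x\|\qquad\text{for all }x\in\mathcal A, \tag{7}$$
*with equality on $\partial\mathcal A$.*

*Proof.* For $x\in\partial\mathcal A$, Lemma 2 gives $c\in\mathcal D$ with $\|x-c\|\le\nu\|x\|$. Strict inequality is impossible for any $c\in\mathcal D$, since it would put $x$ in the interior of $\mathcal P(c)\subset\mathcal A$. Scaling $x$ and $c$ by a common factor in $[0,1]$ covers the rest of $\mathcal A$. ∎

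### B. Strategy for $A$

For $\|u\|\le1$, let $\tau(u)$ be the positive root of
$$\|y_0+\tau u\|=\ell+\alpha\tau. \tag{8}$$
The left side minus the right side decreases at rate at least $\alpha-1$. The root is therefore unique, continuous in $u$, and at most $\bar\tau=(d-\ell)/(\alpha-1)$. Put
$$x(u)=\tau(u)u,\qquad q(u)=\frac{x(u)+y_0}{\|x(u)+y_0\|}.$$
Then $x(u)\in\mathcal A$, and $x(u)\in\partial\mathcal A$ when $\|u\|=1$. This is where a target with constant velocity $u$ would be intercepted. All these quantities refer to the *initial* geometry. The attacker uses
$$a_t=\alpha\,q(u_t). \tag{9}$$
We measure its progress by the clock $\sigma_t=\int_0^t ds/\tau(u_s)$.

**Lemma 3 (Strategy for $A$).** *Under (9), the clock reaches $1$ at a time $t_1\le\bar\tau$, and $\|y_{t_1}\|\le\ell$.*

*Proof.* We have $\dot\sigma\ge1/\bar\tau$. By (8),
$$\frac{dy}{d\sigma}=x(u)-\alpha\tau(u)q(u)=\ell q(u)-y_0. \tag{10}$$
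Hence $y_{t_1}=\ell\int_0^1q\,d\sigma$, which has norm at most $\ell$. ∎

### C. Strategy for $S$

Let $K$ be a closed convex set satisfying (7), and let $\Pi_K$ be the nearest-point projection onto it. The sensor uses
$$w_t=\frac{x(u_t)-\Pi_K\,x(u_t)}{\tau(u_t)}. \tag{11}$$
It flies parallel to the shortest segment from $K$ to the interception point $x(u_t)$.

**Lemma 4 (Strategy for $S$).** *The control (11) is admissible, and (9) and (11) win for the footprint $z_0+K$. Condition (3) is not needed.*

*Proof.* By (7), $\|w\|\le\nu\|u\|\le\nu$. Taking $x=0$ in (7) gives $0\in K$. Moreover,
$$\frac{dz}{d\sigma}=\tau(u)(u-w)=\Pi_K\,x(u)\in K.$$
Convexity gives $z_t-z_0\in\sigma_tK\subset K$ while $\sigma_t\le1$. Lemma 3 completes the proof. ∎

### D. Strategies for $T$

**Lemma 5 (Straight Run).** *Let $x\in\partial\mathcal A$ and $u\equiv x/\|x\|$. Whatever the team does, there is no capture before time $\|x\|$, and at that time $z-z_0\in B(x,\nu\|x\|)$.*

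*Proof.* For $t<\tau(u)=\|x\|$, we have $\|y_t\|\ge\|y_0+tu\|-\alpha t>\ell$. By time $\|x\|$, the target has moved by $x$ and the sensor by at most $\nu\|x\|$. ∎

A maneuvering target can do more. It can choose a point of the sensor's frame and chase it.

**Lemma 6 (Strategy for $T$).** *Assume (3). Let $c_0\in\operatorname{int}\mathcal D$ and $\varepsilon>0$. With finitely many changes of heading, the target can force $\|z_t-z_0-c_0\|<\varepsilon$ at some time $t$, while keeping $\|y\|>\ell$ on $[0,t]$.*

*Proof.* Put $c_t=z_0+c_0-z_t$, so that $\dot c=w-u$ and $\dot y=u-a$. We may assume $\|c_0\|\ge\varepsilon$. For $c\ne0$, define the continuous function
$$\Phi(c,y)=\min_{x\in\mathcal P(c)}\frac{\|x+y\|-\ell}{\|x\|},$$
and let $U$ be the open set where $c\neq0$ and $\Phi>\alpha$. On $U$, the triangle inequality gives $\|y\|>\ell$. Since $c_0$ is interior to $\mathcal D$, we have $s\mathcal P(c_0)=\mathcal P(sc_0)\subset\mathcal A$ for some $s>1$. Thus $\mathcal P(c_0)\subset\operatorname{int}\mathcal A$, and the initial state lies in $U$.

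*Step 1: the heading.* Fix a state in $U$ and put $\beta=\Phi(c,y)$. The minimizers are the points where $\mathcal P(c)\subset\mathcal A(y,\beta)$ touches $\partial\mathcal A(y,\beta)$. Since $\beta>\alpha$, Lemma 2 applies, and there is exactly one minimizer $x$. Put
$$e=\frac{x}{\|x\|},\qquad q=\frac{x+y}{\|x+y\|},\qquad p=\frac{x-c}{\|x-c\|}.$$
The outward normals of the two sets at $x$ have the same direction, so $\beta e-q=\lambda(p-\nu e)$ for some $\lambda>0$. The target's heading will be $e$.

*Step 2: the derivative.* We use Danskin's theorem [12]. It says that if an objective and its parameter gradient are continuous, and the minimizer over a fixed compact set is unique, then the minimum is $C^1$. Its gradient is that of the objective at the minimizer, and the minimizer varies continuously.

Apply this with $x=(c+\nu\|c\|\xi)/(1-\nu^2)$ and $\|\xi\|\le1$. At the minimizer, $\|\xi\|=1$. With this $\xi$ fixed, $\|x-c\|=\nu\|x\|$ holds identically in $c$, so $(p-\nu e)\cdot dx=p\cdot dc$. Therefore
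$$\|x\|\,d\Phi=(q-\beta e)\cdot dx+q\cdot dy=-\lambda p\cdot dc+q\cdot dy.$$
For $u=e$ and any admissible $w,a$, the identity $\lambda p+q=(\beta+\lambda\nu)e$ gives
$$\|x\|\dot\Phi=\beta+\lambda\nu-\lambda p\cdot w-q\cdot a\ge\beta-\alpha.$$
Also $(\beta-\alpha)\|x\|\le(\beta-1)\|x\|\le\|y\|$. Hence the positive function $\Psi=1/(\Phi-\alpha)$ satisfies
$$\dot\Psi\le-1/\|y\|. \tag{12}$$

*Step 3: sampling.* Choose $H$ with $\int_0^H dt/\big(2d+2(1+\alpha)t\big)>\Psi(c_0,y_0)$. The set
$$Q=\{\varepsilon\le\|c\|\le\|c_0\|+2H,\ \ \|y\|\le d+(1+\alpha)H,\ \ \Phi\ge\Phi(c_0,y_0)\}$$
is a compact subset of $U$. By (12) and uniform continuity, there is a step $\delta$ dividing $H$ with the following property. From any state of $Q$, holding that state's heading $e$ for time $\delta$ keeps the state in $U$ and gives $\dot\Psi\le-1/(2\|y\|)$, whatever the team does.

The target resets its heading at multiples of $\delta$. As long as $\|c\|\ge\varepsilon$ at these instants, the sampled states remain in $Q$. If this lasted until time $H$, then $\|y_t\|\le d+(1+\alpha)t$ would force $\Psi<0$. So $\|c\|<\varepsilon$ at some sampling instant, and the state stays in $U$ up to and including that instant. ∎

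## IV. Main Results

**Theorem 1 (Capture Condition for Every Footprint).** *Suppose that $\ell=0$ or $v^A\ge v^T+v^S$. A closed footprint $\Omega\subset\mathbb R^n$ is winning if and only if*
$$z_0+\mathcal D\subset\Omega.$$
*If this holds, then (9) and (11) with $K=\mathcal D$ achieve capture by time $\bar\tau$. Otherwise, the target can force escape with finitely many changes of heading. For $\ell=0$, the condition says that $S_0+\Omega$ contains the oval (1).*

**Remark 1 (What the Team Needs to Know).** Neither team strategy involves $\Omega$ or $S_0$. The team need not know where its blind spots are, or whether the target is armed. Strategy (9) does not involve $\nu$ either. So if several sensors must each keep the target in their own footprint, and each satisfies (3), one attacker can support them all whenever it can support each one.

**Remark 2 (Constant Speeds).** The attacker and the target use full speed in these strategies. By Corollary 1, the sensor uses full speed whenever the target does. Theorem 1 therefore also holds for the constant-speed kinematics of [1].

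*Proof of Theorem 1.* Sufficiency follows from Corollary 1 and Lemmas 3 and 4.

Suppose that the inclusion fails. The complement of $\Omega$ is open, and $\mathcal D$ is the closure of its interior. Hence there are $c_0\in\operatorname{int}\mathcal D$ and $\varepsilon>0$ such that $B(z_0+c_0,\varepsilon)$ misses $\Omega$. Lemma 6 gives escape.

The last assertion is the second form of (6) with $X=T_0+c$. ∎

**Corollary 2 (Critical Target Speed).** *Let $\ell=0$ and $v^S<v^T<v^A$. The team wins if and only if $v^T\le v^{T\star}$, where*
$$v^{T\star}=\inf_{X\notin S_0+\Omega,\ X\ne A_0}\ \frac{v^A\|X-T_0\|+v^S\|T_0-A_0\|}{\|X-A_0\|}. \tag{13}$$

*Proof.* The oval (1) is the closure of the set where its inequality is strict. The closed set $S_0+\Omega$ contains the latter set exactly when $v^T\le v^{T\star}$. ∎

**Remark 3 (The Sensing Disc).** Suppose that $\Omega$ is convex and every passive target can be captured. Lemma 5 and scaling give (7) for $K=\Omega-z_0$, so $\Omega$ is winning by Lemma 4. For a disc, (13) is thus the critical speed of [1, Theorem 4]. For nonconvex footprints, testing passive targets is not enough, as Section V-B shows.

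We now show that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 2 (Existence of Double Threats).**

1. *With one attacker, and from any initial state, a double threat exists if and only if $\ell>0$ and $v^A<v^T+v^S$.*
2. *Suppose that there are two attackers, both faster than the target and both with point capture, and that capture by either suffices. If neither Apollonius ball contains the other, then a double threat exists.*

**Remark 4 (No Other Region Works).** The footprints that contain a fixed set are closed under intersection. So whenever a double threat exists, no set can take the place of $\mathcal D$ in Theorem 1.

*Proof of Theorem 2, part 1.* Under (3), Theorem 1 excludes double threats. Now let $\ell>0$ and $\alpha<1+\nu$. Put $e=y_0/d$ and $\bar c=(1-\nu)\bar\tau e$, and consider
$$\Omega^1=\{z:\ e\cdot(z-z_0-\bar c)\le0\},\qquad \Omega^2=\{z:\ \|z-z_0-\bar c\|\ge\varepsilon\}.$$

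Every $x\in\mathcal A$ has $\|x\|\le\bar\tau$, so $e\cdot x-\nu\|x\|\le(1-\nu)\bar\tau$. Thus $\Omega^1-z_0$ satisfies (7), and $\Omega^1$ is winning.

The point $\bar\tau e$ lies on $\partial\mathcal A$, and $B(\bar\tau e,\nu\bar\tau)$ meets $\Omega^1-z_0$ only at $\bar c$. By Lemma 5, $\Omega^1\cap\Omega^2$ is not winning for any $\varepsilon>0$.

It remains to show that $\Omega^2$ is winning for some $\varepsilon>0$. That is, the team must keep $c_t=z_0+\bar c-z_t$ away from $0$ until capture.

*Step 1: a late sidestep.* For $\lambda>0$, let
$$g(\lambda)=\frac{(\nu+\alpha\lambda)^2-1-\lambda^2}{2\lambda}.$$
At $\lambda_0=(1-\nu)/(\alpha-1)$, we have $g(\lambda_0)=1$ and
$$(1-\nu)g'(\lambda_0)=(\alpha-1)(\alpha-\nu)\in(0,\alpha-1).$$
So for $\lambda$ slightly below $\lambda_0$, we have $|g(\lambda)|<1$ and $(1-\nu)g(\lambda)>(\alpha-1)\lambda$. Fix such a $\lambda$ and a unit vector $p$ with $p\cdot e=g(\lambda)$. Then $\|p+\lambda e\|=\nu+\alpha\lambda$. Define
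$$h(y)=\max_{x\in\mathcal A(y,\alpha)}\big(p\cdot x-\nu\|x\|\big).$$

If all three agents fly along $e$ at full speed, the state at time $\theta$ before capture is
$$y^*=\big(\ell+(\alpha-1)\theta\big)e,\qquad c^*=(1-\nu)\theta e.$$
For $x\in\mathcal A(y^*,\alpha)$, we have $\|x\|\le\theta$ and $\|x+y^*\|\le\|y^*\|+e\cdot x+\theta^2/(2\ell)$. Consequently,
$$p\cdot x-\nu\|x\|\le\lambda(\alpha\|x\|-e\cdot x)\le\lambda(\alpha-1)\theta+\frac{\lambda\theta^2}{2\ell}.$$
Fix $\theta\in(0,\bar\tau)$ so small that the right side is less than $p\cdot c^*=(1-\nu)g(\lambda)\theta$.

The sets $\mathcal A(y,\alpha)$ are locally bounded and have closed graph, so $h$ is upper semicontinuous. Hence there is $\eta>0$ such that every state $(c,y)$ within $\eta$ of $(c^*,y^*)$ satisfies
$$\|y\|>\ell,\qquad p\cdot c-h(y)\ge\eta. \tag{14}$$
From such a state, the team can restart (9) and (11) with $K=\{\xi:p\cdot\xi\le h(y)\}$, which satisfies (7) for that state. By Lemma 4 and (14), it then captures while keeping $p\cdot c_t\ge\eta$.

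*Step 2: the approach.* The team begins with (9) and $w\equiv\nu e$. Define
$$L(u)=(1-\nu)\bar\tau-\tau(u)(e\cdot u-\nu).$$
This function is continuous and nonnegative on the unit ball, and it vanishes only at $u=e$. Since $dc/d\sigma=\tau(u)(\nu e-u)$,
$$e\cdot c_t=(1-\nu)\bar\tau(1-\sigma_t)+\int_0^{\sigma_t}L\,d\sigma. \tag{15}$$
In particular, $e\cdot c_t\ge(1-\nu)\theta$ until the clock reads $\sigma^*=1-\theta/\bar\tau$.

By (10), the derivative $d(c,y)/d\sigma$ is a continuous function of $u$ alone. By compactness, there is $M>0$ such that it differs from its value at $u=e$ by at most $\eta/2+ML(u)$. At clock reading $\sigma^*$, there are two cases.

- If $\int_0^{\sigma^*}L\,d\sigma\le\eta/(2M)$, the state is within $\eta$ of $(c^*,y^*)$. The team switches to the strategy of Step 1.
- Otherwise, the team continues unchanged, and (15) gives $e\cdot c_t\ge\eta/(2M)$ until capture.

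Thus $\Omega^2$ is winning for $\varepsilon=\min\{(1-\nu)\theta,\ \eta,\ \eta/(2M)\}$. ∎

*Proof of Theorem 2, part 2.* Let $\mathcal A^i$ and $\mathcal D^i$ be the regions of attacker $i$. Each footprint $z_0+\mathcal D^i$ is winning by Theorem 1. The two balls overlap and are not nested, so their boundaries have a common point $x$. Let the target run straight to $x$.

If the intersection of the two footprints were winning, Lemma 5 would give $c\in\mathcal D^1\cap\mathcal D^2$ with $\|x-c\|\le\nu\|x\|$. Then $\mathcal P(c)$ would be a ball of positive radius, internally tangent to both $\mathcal A^1$ and $\mathcal A^2$ at $x$. These two balls would share an inner normal at $x$ and would be nested, a contradiction. ∎

We return to the armed target. Under (3), the team wins in the annulus exactly when it can separately prevent the target from running away and from striking. The next result lets the team choose the sensor's initial station.

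**Theorem 3 (Stationing the Sensor Against an Armed Target).** *Let $n=2$ and $\ell=0$, and fix $A_0$ and $T_0$. Put*
$$r_0=\frac{(1-\nu)\mu d}{1-\mu^2},\qquad W=2(1+\nu)r_0\min_{0\le s\le\nu}\frac{1-\mu s}{\sqrt{1-s^2}+\sqrt{\nu^2-s^2}}. \tag{16}$$

1. *The longest chord of the oval (1) perpendicular to $A_0T_0$ has length $W$, and $2r_0\sqrt{1-\mu^2}\le W\le2r_0$.*
2. *The disc $B(0,R)$ is winning for some $S_0$ if and only if $R\ge r_0$.*
3. *The annulus with radii $0<\rho<R$ is winning for some $S_0$ only if $R-\rho\ge W$. This condition is also sufficient if $\mu\le1/\sqrt2$ or $R\ge r_0/\sqrt{1-\mu^2}$. A winning station then lies on the extension of the chord in part 1, at distance $R$ from its far end.*

**Remark 5 (Support Range).** Both $r_0$ and $W$ are proportional to $d$. For $\mu\le1/\sqrt2$, arming the target therefore multiplies the greatest winning attacker distance by $(1-\rho/R)\,r_0/W$, where
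$$\frac12\le\frac{r_0}{W}\le\frac{1}{2\sqrt{1-\mu^2}}.$$
The loss persists as $\rho\downarrow0$, because any weapon forces the sensor out of the oval.

*Proof of Theorem 3.* Scale lengths so that $\Lambda=(1+\nu)r_0=1$, and take the first axis along $y_0$. Then $F=(\mu,0)$. For a point $c$, write $c-F=r_1e_1$ and $c=r_2e_2$ with $r_i\ge0$ and unit vectors $e_i$. By (6), $\mathcal D=\{r_1+\nu r_2\le1\}$. This set is symmetric about the first axis. Both foci are interior, so its boundary is smooth, with outward normal $e_1+\nu e_2$.

*Part 1.* For $c=(c_1,c_2)\in\mathcal D$ and $0\le s\le\nu$,
$$1\ge(-s,\sqrt{1-s^2})\cdot(c-F)+(s,\sqrt{\nu^2-s^2})\cdot c=\mu s+\left(\sqrt{1-s^2}+\sqrt{\nu^2-s^2}\right)c_2.$$
At the highest point of $\mathcal D$, the normal is vertical, so $(\mu-c_1)/r_1=\nu c_1/r_2$. This common value lies in $(0,\nu)$, and choosing it as $s$ gives equality. Hence the greatest height is $W/2$.

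The choice $s=0$ gives $W\le2r_0$. The lower bound follows from $\sqrt{\nu^2-s^2}\le\nu\sqrt{1-s^2}$ and $\sqrt{1-\mu^2}\sqrt{1-s^2}\le1-\mu s$.

*Part 2.* Since $c/(1-\nu)\in\mathcal P(c)$, the region $\mathcal D$ lies in $(1-\nu)\mathcal A$, a disc of radius $r_0$. By (6), it contains the points $(1-\nu)y_0/(\alpha-1)$ and $-(1-\nu)y_0/(\alpha+1)$, which are $2r_0$ apart. Its smallest enclosing disc therefore has radius $r_0$, and Theorem 1 applies.

*Part 3, necessity.* By (6), $\mathcal D$ itself has the form (4), with $\nu d$ in place of $\ell$. Part 1 of Lemma 2 gives an inscribed disc through the highest point, centered on the first axis. The tangent there is horizontal, so this disc has diameter $W$. A sensor at distance at least $\rho>0$ from the disc is at distance at least $\rho+W$ from one of its points. Theorem 1 gives $R\ge\rho+W$.

*Part 3, sufficiency.* At a boundary point, put $N=\|e_1+\nu e_2\|$ and $p=(e_1+\nu e_2)/N$. By Cauchy–Schwarz, the curvature is
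$$\frac1N\left[\frac{(p\cdot e_1)^2}{r_1}+\frac{\nu(p\cdot e_2)^2}{r_2}\right]\ge\frac{(p\cdot e_1+\nu p\cdot e_2)^2}{N(r_1+\nu r_2)}=N.$$

Since $F=r_2e_2-r_1e_1$, the planar cross product satisfies $(\nu e_1+e_2)\times F=e_1\times e_2$. As $\|\nu e_1+e_2\|=N$, we get $|e_1\times e_2|\le\mu N$, and hence $|p\times e_i|\le\mu$ for $i=1,2$. Also $p\cdot e_i>0$, because the foci are interior. Thus
$$N=p\cdot e_1+\nu p\cdot e_2\ge(1+\nu)\sqrt{1-\mu^2}=\frac{\sqrt{1-\mu^2}}{r_0}.$$

Blaschke's rolling theorem [13] says that a smooth closed convex curve with curvature at least $1/R$ lies in every disc of radius $R$ to which it is internally tangent. If $R\ge r_0/\sqrt{1-\mu^2}$, apply it at the lowest point of $\mathcal D$. The center of the resulting disc lies $R-W\ge\rho$ above the highest point. A sensor stationed there has the whole oval in its annulus, so the team wins.

Finally, if $\mu\le1/\sqrt2$, then $R\ge W\ge2r_0\sqrt{1-\mu^2}\ge r_0/\sqrt{1-\mu^2}$, so the previous case applies. ∎

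## V. Numerical Evaluation

All examples are planar, with point capture. Decimal outputs are rounded evaluations of (13) and (16).

### A. Evaluation of Corollary 2

Take the engagement of [1, Sections V-C and V-D]: $S_0=(0,0)$, $A_0=(3,3)$, $T_0=(1.5,0.5)$, $v^S=0.3$, $v^A=1$ and $R=2$. The bounds of [1] place the critical speed between $0.3879$ and $0.4896$.

The oval is connected and contains $T_0$, so it suffices to minimize the ratio in (13) over the boundary circles.

| Weapon range $\rho$ | Speed needed to run away | Speed needed to strike | $v^{T\star}$ |
|---|---|---|---|
| unarmed | 0.480 | not applicable | 0.480 |
| 0.5 | 0.480 | 0.510 | 0.480 |
| 1.0 | 0.480 | 0.427 | 0.427 |

### B. Passive Targets Do Not Decide the Armed Game

Let $(v^S,v^T,v^A)=(0.5,1,2)$, $T_0=(0,0)$, $A_0=(-1,0)$, $S_0=(0.4,0)$, $\rho=0.2$ and $R=2$.

Against a passive target, the relative velocities available to the sensor span a closed angle of $60^\circ$. The directions that lead into the hole of the annulus span an open angle of $60^\circ$. Some constant sensor velocity therefore avoids the hole. Capture occurs by time $1$, and until then $\|z\|\le1.9$. Thus every passive target is captured.

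However, $X=S_0$ satisfies (1), since $1.3\le1.4$. By Theorem 1, a maneuvering target wins.

### C. Evaluation of Theorem 3

Take $v^S=0.125$, $v^T=0.35$, $v^A=1$ and $R=2$, as in [1, Section V-A]. Then $r_0\approx0.2564\,d$ and $W\approx0.5016\,d$. With the best station, the team wins against an unarmed target for $d\le7.8$. Against an armed target, it wins up to $d\approx1.99\,(2-\rho)$, which is less than $4$ however small $\rho$ is.

## VI. Conclusion

With one attacker, and either point capture or $v^A\ge v^T+v^S$, a single convex region decides the sensor-attacker-target game for every closed translating footprint. The team can confine the target's drift relative to the sensor to this region, and the target can force that drift arbitrarily close to any point of it. Outside this regime, and against two point-capture attackers with non-nested Apollonius balls, double threats rule out any such region.

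We have not determined the winning states for general nonconvex footprints where double threats exist. In particular, we do not know whether the two threats of an annulus can combine there. Footprints that rotate with the sensor's heading also remain open.

## References

[1] P. Surve, S. D. Bopardikar, A. Von Moll, I. Weintraub, and D. W. Casbeer, "Mutual support by sensor-attacker team for a passive target," arXiv:2509.06092, 2025.

[2] P. Surve et al., "Heterogeneous pursuit of an active target under sensing constraints," *IEEE Control Systems Letters*, 2025 (cited from memory).

[3] I. E. Weintraub, A. Von Moll, E. Garcia, D. W. Casbeer, and M. Pachter, "Surveillance of a faster fixed-course target," arXiv:2209.11289, 2022.

[4] J. Rubio and U. Ruiz, "Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game," arXiv:2611.35754, 2026.

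[5] I. V. Izmest'ev and V. I. Ukhobotov, "On a single-type differential game of retention in a ring," in *Frontiers of Dynamic Games*, Birkhäuser, 2020 (cited from memory).

[6] R. Isaacs, *Differential Games*, Wiley, 1965.

[7] L. A. Petrosjan, *Differential Games of Pursuit*, World Scientific, 1993.

[8] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, vol. 163, 111587, 2024.

[9] E. Garcia, D. W. Casbeer, and M. Pachter, "Active target defense differential game with a fast defender," arXiv:1502.02747, 2015.

[10] B. N. Pshenichnyi, "Simple pursuit by several objects," *Cybernetics*, vol. 12, pp. 484–485, 1976.

[11] A. A. Chikrii, *Conflict-Controlled Processes*, Kluwer, 1997.

[12] J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.

[13] W. Blaschke, *Kreis und Kugel*, Veit, 1916.
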